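# SECOND-ORDER OPTIMALITY CONDITIONS WITHOUT A GAP FOR SEMIDEFINITE REPRESENTABLE COMPOSITE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Second-order conditions are derived for minimizing $g(F(x))$, where $F$ is of class $\mathscr C^2$ and $g$ is any closed proper convex function whose epigraph is the projection of a spectrahedron. Under a constraint qualification of metric subregularity type, the objective is twice epi-differentiable relative to each of its epi-gradients, and its second epi-derivative is the value of a semidefinite program. That program is obtained by assigning rational weights to the unknowns in the multiplier equations and keeping the leading terms. Under the same qualification it furnishes a necessary condition for a local minimum and a characterization of quadratic growth. Parabolic regularity is not assumed, and the results cover cases where the customary multiplier formula is false.

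## 1. Introduction

Much of the second-order theory of optimization concerns the minimization of

$$f(x)=g(F(x)),\qquad F:\mathbf R^n\to\mathbf R^d,\quad g:\mathbf R^d\to\mathbf R\cup\{\infty\},\tag{1.1}$$

with $F$ of class $\mathscr C^2$ and $g$ closed, proper and convex. For piecewise linear-quadratic $g$, under a basic constraint qualification, Rockafellar [22, Theorem 3.4] gave necessary and sufficient conditions that differ only in the strictness of an inequality. They come from a formula for the second epi-derivative,

$$f''_{x,v}(\xi)=\max_{y\in Y_v}\big\{\xi\cdot\nabla^2(yF)(x)\xi+g''_{u,y}(A\xi)\big\},\tag{1.2}$$

where $u=F(x)$, $A=\nabla F(x)$, $yF=y\cdot F$, and $Y_v=\{y\in\partial g(u)\mid A^Ty=v\}$.

Bonnans, Cominetti and Shapiro [6] carried such conditions over to second-order regular problems, among them semidefinite programs. Mohammadi, Mordukhovich and Sarabi [15], [16] weakened the constraint qualification to metric subregularity. Mohammadi and Sarabi [17] proved (1.2) under that qualification for convex $g$ that are Lipschitz relative to their domain, parabolically epi-differentiable and parabolically regular. The last hypothesis says that the second-order behavior of $g$ can be detected along parabolas.

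Less is known without such regularity. The right side of (1.2) remains a lower estimate (see Benko and Mehlitz [2]), and parabolas give an upper estimate (Ben-Tal and Zowe [4], Kawasaki [14]). The general results of Ioffe [12] and Penot [20] leave a limit to be evaluated in which $g$ and $A$ are coupled; see also Cominetti [10]. Twice epi-differentiability has recently been studied for spectral functions by Ding, Sarabi and Wang [11], and established for definable prox-regular functions by Ouyang and Milzarek [19].

The two estimates can both be wrong. Consider

$$f(x_1,x_2)=\max_{s\in\mathbf R}\{x_1s+x_2s^3-s^6\}-\theta x_2^2,\tag{1.3}$$

with $g(u)=\max_s\{u_0+u_1s+u_2s^2+u_3s^3-s^6\}$. The right side of (1.2) certifies quadratic growth at the origin only for $\theta<0$. There is quadratic growth along every parabola for $\theta<1/4$. The true threshold, computed in §4, is $1/20$.

We give here an exact multiplier rule, with no limit left in it, for every *semidefinite representable* $g$. This means that $g$ is closed, proper and convex and that its epigraph is a *shadow*, i.e., the projection of the solution set of a linear matrix inequality. Shadows are preserved by intersections, affine images and preimages, polarity, and convex hulls of finite unions [18]. The class therefore contains all convex piecewise linear-quadratic functions. It also contains the indicators of the second-order and semidefinite cones, sums of largest eigenvalues, $p$-norms with rational $p$, and the maximum of a polynomial over an interval as a function of its coefficients [3].

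One could rewrite such a problem as a nonlinear semidefinite program and apply [6]. That would test for quadratic growth in the auxiliary variables too, a stronger property which fails for the standard reformulation of (1.3) whatever $\theta$ may be.

Our method lets different parts of a matrix multiplier vanish at different fractional rates. In §2 the second epi-derivative is expressed through a limit of approximate multipliers, in the spirit of [12] and [20]. The new step comes in §3: one fixed orthogonal basis, with one rational weight for each basis vector, turns this limit into a linear matrix inequality of the original order. A correct choice can be recognized by two semidefinite feasibility tests. Minimax problems are treated in §4, and the weights are examined in §5. We do not offer an efficient algorithm for finding the weights. Nor does the main theorem cover those functions in [17] that are not semidefinite representable.

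## 2. Abstract conditions in terms of limiting multipliers

In this section $g$ is any closed proper convex function. We write it as

$$g(u')=\sup\{c+y\cdot u'\mid (c,y)\in\Gamma\},\tag{2.1}$$

where $\Gamma$ is convex but not necessarily closed. Fix $x$ with $f(x)$ finite and a vector $v\in\mathbf R^n$. Let $u$, $A$ and $Y_v$ be as in §1, and define $b(\xi)\in\mathbf R^d$ by $y\cdot b(\xi)=\xi\cdot\nabla^2(yF)(x)\xi$. Put

$$\psi_t(\xi)=[f(x+t\xi)-f(x)-tv\cdot\xi]/\tfrac12t^2 .$$

As in [22], $f$ is *twice epi-differentiable at $x$ relative to $v$* if its first-order difference quotients and the functions $\psi_t$ epiconverge as $t\downarrow0$ to limits $f'_x$ and $f''_{x,v}$ that are not $-\infty$ at $0$. We call $v$ an *epi-gradient* if $f(x')\ge f(x)+v\cdot(x'-x)+o(|x'-x|)$. A local minimum is *strong* if $f(x')\ge f(x)+\alpha|x'-x|^2$ near $x$ for some $\alpha>0$.

**DEFINITION 2.1.** The *constraint qualification* holds at $x$ if there is a constant $\kappa$ such that, for all $(x',\alpha)$ near $(x,f(x))$,

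$$\operatorname{dist}\big((x',\alpha),\operatorname{epi}f\big)\le\kappa\operatorname{dist}\big((F(x'),\alpha),\operatorname{epi}g\big).\tag{2.2}$$

The basic qualification of [22] requires that no nonzero normal $y$ to $\operatorname{dom}g$ at $u$ satisfy $A^Ty=0$. This is Robinson's condition for the system $(F(x'),\alpha)\in\operatorname{epi}g$, so it implies (2.2) by [21]. In particular, (2.2) holds whenever $g$ is finite.

The hypotheses of [17] also imply (2.2). There $g$ is Lipschitz relative to its domain and $\operatorname{dist}(x',\operatorname{dom}f)=O(\operatorname{dist}(F(x'),\operatorname{dom}g))$, so one can move $x'$ into $\operatorname{dom}f$ and then adjust $\alpha$.

The first-order consequence is known (cf. Ioffe and Outrata [13]). We include the short proof.

**PROPOSITION 2.2.** *Under the constraint qualification, $v$ is an epi-gradient of $f$ at $x$ if and only if $Y_v\neq\emptyset$.*

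**PROOF.** If $y\in Y_v$, the subgradient inequality for $g$ shows that $v$ is an epi-gradient.

Conversely, let $v$ be an epi-gradient. Take any $\xi$ and any $\omega$ for which $\alpha=g(u+\omega)-g(u)$ is finite. By convexity, $(u+t\omega,g(u)+t\alpha)\in\operatorname{epi}g$ for $0<t<1$. By (2.2), the point $(x+t\xi,f(x)+t\alpha)$ is then within $\kappa t|A\xi-\omega|+o(t)$ of $\operatorname{epi}f$. It follows that $v\cdot\xi\le\alpha+\kappa'|A\xi-\omega|$ with $\kappa'=\kappa(1+|v|)$. Thus the convex function

$$p(\omega')=\inf_\omega\{g(u+\omega)-g(u)+\kappa'|\omega'-\omega|\}$$

satisfies $p(A\xi)\ge v\cdot\xi$ for all $\xi$. It vanishes at $0$, is finite, and is majorized by $g(u+\cdot)-g(u)$. Hence $v\in A^T\partial p(0)\subset A^T\partial g(u)$. ∎

The second-order information is carried by the nonempty convex sets

$$M^t=\big\{(y,\eta,\beta)\ \big|\ A^Ty=v+t\eta,\ \ \big(g(u)-y\cdot u-\tfrac12t^2\beta,\ y\big)\in\Gamma\big\}.\tag{2.3}$$

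Here $\eta$ measures the error in stationarity, and $\beta\ge0$ measures the error in complementarity. Substitution in (2.1) gives, for all $b\in\mathbf R^d$ and $\xi\in\mathbf R^n$,

$$\sup_{M^t}\{y\cdot b+2\eta\cdot\xi-\beta\}=\big[g(u+tA\xi+\tfrac12t^2b)-g(u)-tv\cdot\xi\big]/\tfrac12t^2.\tag{2.4}$$

Set limits will be taken in the sense of Painlevé and Kuratowski, and may be empty.

**THEOREM 2.3.** *Suppose $M^t\to M$ as $t\downarrow0$, and let $q(\xi)=\sup_M\{y\cdot b(\xi)+2\eta\cdot\xi-\beta\}$.*

(a) *The $y$-components of the elements of $M$ form the set $Y_v$.*

(b) *For every $\xi$ one has $\liminf_{t\downarrow0,\ \xi'\to\xi}\psi_t(\xi')\ge q(\xi)$.*

(c) *If the constraint qualification holds and $Y_v\ne\emptyset$, then $f$ is twice epi-differentiable at $x$ relative to $v$, and $f''_{x,v}=q$.*

**PROOF.** (a) If $(y,\eta,\beta)\in M$, passage to the limit in (2.3) shows that $A^Ty=v$ and that $g(u)+y\cdot(u'-u)\le g(u')$ for all $u'$. Thus $y\in Y_v$.

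Conversely, let $y\in Y_v$. The conjugate $g^*$ is the closure of the convex function $y'\mapsto\inf\{-c\mid(c,y')\in\Gamma\}$. Hence there are $(c_k,y_k)\in\Gamma$ with $y_k\to y$ and $c_k\to-g^*(y)=g(u)-y\cdot u$. So $(y,0,0)$ lies in the closure of every $M^t$, and therefore in $M$.

(b) The value $\psi_t(\xi')$ is the right side of (2.4) at $\xi'$ and a vector $b$ that tends to $b(\xi)$. Every point of $M$ is a limit of points of $M^t$, and the estimate follows.

(c) Let $t_k\downarrow0$ and $q(\xi)<\infty$. When convex sets converge to a nonempty set, their support functions epiconverge (Wijsman's theorem [23, Corollary 11.35]). So there are $(b_k,\xi_k,\rho_k)\to(b(\xi),\xi,1)$ such that

$$\mu_k:=\sup_{M^{t_k}}\{y\cdot b_k+2\eta\cdot\xi_k-\rho_k\beta\}\to q(\xi).$$

After division by $\rho_k$ we may take $\rho_k=1$. Put $\alpha_k=f(x)+t_kv\cdot\xi_k+\frac12t_k^2\mu_k$. By (2.4), the point $(F(x+t_k\xi_k),\alpha_k)$ is within $o(t_k^2)$ of $\operatorname{epi}g$. By (2.2), there are $\xi_k'=\xi_k+o(t_k)$ with $f(x+t_k\xi'_k)\le\alpha_k+o(t_k^2)$. Then $\limsup\psi_{t_k}(\xi'_k)\le q(\xi)$. Together with (b), this proves that $\psi_t$ epiconverges to $q$. The proof of (a) shows that $q(0)=0$.

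The first-order quotients of $g$ are monotone in $t$. They epiconverge to a function $g'_u$, which is proper because $\partial g(u)\neq\emptyset$. The preceding argument, with $o(t_k)$ in place of $o(t_k^2)$, shows that the first-order quotients of $f$ epiconverge to $\xi\mapsto g'_u(A\xi)$. ∎

This becomes a multiplier rule only when $M$ can be written down. We turn to that question next.

## 3. Weighted multiplier systems and the main theorem

Let $g$ now be semidefinite representable. By polarity its affine minorants form a shadow. Eliminating auxiliary variables, we may therefore take

$$\Gamma=\{(c,y)\mid\exists Z\succeq0\ \text{ with }\ \mathcal E(Z)=\mathcal B(1,c,y)\}.\tag{3.1}$$

Here $Z$ is a symmetric matrix of order $N$, and $\mathcal E$ and $\mathcal B$ are linear. We call the representation *regular* if some point of $\Gamma$ is obtained from a matrix $Z\succ0$, and no nonzero $Z\succeq0$ has $\mathcal E(Z)=0$. The case $N=0$ is allowed. Regularity can always be arranged by facial reduction, as in Borwein and Wolkowicz [8].

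**PROPOSITION 3.1.** *Any representation (2.1), (3.1) of $g$ can be replaced by a regular one of no larger order.*

**PROOF.** Let $Z^0$ have maximal rank among the matrices occurring in (3.1). By convexity its range contains the ranges of all the others. Restricting to that range, we may assume $Z^0\succ0$.

Suppose $\mathcal E(Z^*)=0$ with $0\ne Z^*\succeq0$. In a suitable basis $Z^*=\operatorname{diag}(Z^*_{11},0)$ with $Z^*_{11}\succ0$. Weaken $Z\succeq0$ to $Z_{22}\succeq0$ and eliminate the other blocks from the equations. This gives a set $\Gamma'\supset\Gamma$ of the form (3.1), of smaller order and still strictly feasible. The points of $\Gamma'$ obtained with $Z_{22}\succ0$ are dense in $\Gamma'$. They belong to $\Gamma$, since $Z+\mu Z^*\succ0$ for large $\mu$. Hence $g$ is unchanged. Finitely many such steps complete the proof. ∎

The *multiplier system* at $(x,v)$ is the following homogeneous linear system in the unknowns $Z$ and $\zeta=(\lambda,y,\eta,\beta)$:

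$$\mathcal E(Z)=\mathcal B\big(\lambda,\ \lambda g(u)-y\cdot u-\tfrac12\beta,\ y\big),\qquad A^Ty=\lambda v+\eta.\tag{3.2}$$

Denote its solution space by $\mathcal H$. A linear space of pairs $(Z,\zeta)$ will be called *regular* if it has these two properties:

(R1) it contains a pair with $Z\succ0$;

(R2) it contains no pair $(Z,0)$ with $0\neq Z\succeq0$.

If the representation of $g$ is regular, so is $\mathcal H$. For any such linear space we write

$$\operatorname{sh}\mathcal H=\{\zeta\mid\exists Z\succeq0\text{ with }(Z,\zeta)\in\mathcal H\}.$$

**DEFINITION 3.2.** A *weighting* consists of an orthogonal matrix $P$ of order $N$ and rational numbers $\delta_1,\dots,\delta_N$. Substitute $Z=PXP^T$ in (3.2) and assign weights to the unknowns as follows:

| unknown | $X_{ij}$ | $\lambda,\ y_i$ | $\eta_i$ | $\beta$ |
|---|---|---|---|---|
| weight | $\delta_i+\delta_j$ | $0$ | $1$ | $2$ |

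The *leading part* of an equation consists of its nonzero terms of least weight. Replace the equations by an equivalent family whose leading parts are linearly independent. Those leading parts form the *leading system*, whose solution space is denoted by $\mathcal H_0$. The weighting is *regular* if $\mathcal H_0$ is regular.

A suitable family of equations always exists: order the unknowns by increasing weight and pass to row echelon form.

To interpret $\mathcal H_0$, put $t^D=\operatorname{diag}(t^{\delta_i})$ and $t^O\zeta=(\lambda,y,t\eta,t^2\beta)$, and let

$$\mathcal H_t=\{(X,\zeta)\mid(Pt^DXt^DP^T,\ t^O\zeta)\in\mathcal H\}.$$

Equations for $\mathcal H_t$ are obtained by multiplying each term of weight $w'$ by $t^{w'-w}$, where $w$ is the least weight in its equation. These *scaled equations* converge to the leading parts, which are independent. Therefore

$$\mathcal H_t\to\mathcal H_0,\qquad\text{while}\qquad\operatorname{sh}\mathcal H_t=t^{-O}\operatorname{sh}\mathcal H.\tag{3.3}$$

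In particular, $\mathcal H_0$ does not depend on the family of equations chosen.

Passing to leading parts is the linear case of a Gröbner degeneration [26]. Rescalings of semidefinite representations were used for another purpose by Briët, Dadush and Pokutta [9], and orders of magnitude in matrix inequalities are studied by Allamigeon, Gaubert and Skomra [1]. The proof below also resembles Schulz's choice of linear coordinates adapted to a smooth convex function of finite type [25]. What must be shown is that a basis independent of $t$ suffices.

**THEOREM 3.3.** *Suppose $\mathcal H$ is regular.*

(a) *A regular weighting exists.*

(b) *For every regular weighting, $t^{-O}\operatorname{sh}\mathcal H\to\operatorname{sh}\mathcal H_0$ as $t\downarrow0$.*

**PROOF.** We use two facts from [5]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic function of $t>0$ either vanishes for small $t$ or is asymptotic to $Ct^\delta$ with $C\neq0$ and $\delta$ rational.

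(a) *Choice of the weighting.* Let

$$K_t=\{Z\succeq0\mid(Z,t^O\zeta)\in\mathcal H\text{ for some }\zeta\text{ with }|\zeta|_\infty\le1\}.$$

This set is compact by (R2), and it contains a positive definite matrix by (R1). Hence

$$\|a\|_t=\max_{Z\in K_t}(a\cdot Za)^{1/2}$$

is a norm on $\mathbf R^N$, semialgebraic in $(t,a)$. Since $K_{2t}\subset4K_t$, we have

$$\|a\|_{2t}\le2\|a\|_t.\tag{3.4}$$

For $a\ne0$ let $\delta(a)$ be the rational number with $\|a\|_t\sim Ct^{\delta(a)}$, and put $\delta(0)=\infty$. By the triangle inequality, the sets $\{a\mid\delta(a)\ge r\}$ form a finite chain of subspaces. Choose an orthonormal basis $a_1,\dots,a_N$ such that each of these subspaces is spanned by some of its members. Let $P$ have these columns, and let $\delta_i=\delta(a_i)$. By construction,

$$\text{every nonzero combination of the }a_i\text{ with }\delta_i=r\text{ has order exactly }r.\tag{3.5}$$

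*The rescaled norms do not degenerate.* Put

$$\mathcal X_t=\{(X,\zeta)\in\mathcal H_t\mid X\succeq0,\ |\zeta|_\infty\le1\},$$

$$n_t(z)=\max_{\mathcal X_t}(z\cdot Xz)^{1/2}=\|Pt^{-D}z\|_t.$$

On each coordinate vector, $n_t$ stays bounded as $t\downarrow0$. The sets $\mathcal X_t$ are therefore uniformly bounded for small $t$. By semialgebraicity the limit $n_0(z)=\lim_{t\downarrow0}n_t(z)$ exists for each $z$, and $n_0$ is a seminorm. From (3.4),

$$n_{2t}(2^Dz)=\|Pt^{-D}z\|_{2t}\le2n_t(z).$$

Thus the kernel of $n_0$ is invariant under the diagonal matrix $2^D$. If the kernel were nonzero, it would contain an eigenvector $z$ of that matrix, supported on indices with a common weight $\delta_i=r$. But then $n_0(z)=\lim t^{-r}\|Pz\|_t>0$ by (3.5). Hence $n_0$ is a norm.

*Verification of (R1).* Given $z\neq0$, take a cluster point of maximizers in the definition of $n_t(z)$. It is a pair $(X,\zeta)\in\mathcal H_0$ with $X\succeq0$ and $z\cdot Xz=n_0(z)^2>0$. Add such pairs successively, each time choosing $z$ in the kernel of the matrix already obtained. After at most $N$ steps we have $(X^0,\zeta^0)\in\mathcal H_0$ with $X^0\succ0$. Scale this pair so that $|\zeta^0|_\infty<1$.

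*Verification of (R2).* Suppose $(X,0)\in\mathcal H_0$ with $X\succeq0$. For every $\mu>0$, the pair $(X^0+\mu X,\zeta^0)$ is a limit of pairs in $\mathcal H_t$. These lie in $\mathcal X_t$ for small $t$, because both inequalities defining $\mathcal X_t$ are strict at the limit. The uniform bound on $\mathcal X_t$ then forces $X=0$.

(b) Take any regular weighting. There is a constant $C$ such that, for small $t$,

$$|X|\le C|\zeta|\quad\text{whenever }(X,\zeta)\in\mathcal H_t\text{ and }X\succeq0.\tag{3.6}$$

Otherwise normalization and passage to the limit would contradict (R2) for $\mathcal H_0$. It follows that every cluster point of points of $\operatorname{sh}\mathcal H_t$ lies in $\operatorname{sh}\mathcal H_0$.

Conversely, let $(X,\zeta)\in\mathcal H_0$ with $X\succeq0$, and let $(X^0,\zeta^0)$ be given by (R1). For $\varepsilon>0$, the pair $(X+\varepsilon X^0,\zeta+\varepsilon\zeta^0)$ is a limit of pairs in $\mathcal H_t$ whose matrices are positive definite. So $\zeta+\varepsilon\zeta^0$ belongs to the inner limit of the sets $\operatorname{sh}\mathcal H_t$. That limit is closed and hence contains $\zeta$. The assertion follows from (3.3). ∎

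We come to the main result.

**THEOREM 3.4.** *Let $f=g\circ F$, where $F$ is of class $\mathscr C^2$ and $g$ is semidefinite representable, with a regular representation (3.1). Let $f(x)$ be finite. For each $v$, the multiplier system (3.2) has a regular weighting. Choose any such weighting and define*

$$M_v=\{(y,\eta,\beta)\mid(X,1,y,\eta,\beta)\text{ solves the leading system for some }X\succeq0\},$$

$$q_v(\xi)=\sup\{\xi\cdot\nabla^2(yF)(x)\xi+2\eta\cdot\xi-\beta\mid(y,\eta,\beta)\in M_v\}.\tag{3.7}$$

*The set $M_v$ does not depend on the weighting chosen, and its $y$-components form $Y_v$.*

(a) (*Chain rule*). *Under the constraint qualification, $v$ is an epi-gradient of $f$ at $x$ if and only if $M_v\ne\emptyset$. In that case $f$ is twice epi-differentiable at $x$ relative to $v$, and $f''_{x,v}=q_v$.*

(b) (*Necessary condition*). *Under the constraint qualification, a local minimum at $x$ implies that $M_0\neq\emptyset$ and $q_0(\xi)\ge0$ for all $\xi$. A strong local minimum implies (3.8) below.*

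(c) (*Sufficient condition*). *With or without the constraint qualification, $f$ has a strong local minimum at $x$ if*

$$\forall\xi\neq0,\quad\exists(y,\eta,\beta)\in M_0\quad\text{with}\quad\xi\cdot\nabla^2(yF)(x)\xi+2\eta\cdot\xi-\beta>0.\tag{3.8}$$

**PROOF.** A regular weighting exists by Theorem 3.3(a). Comparison of (2.3) with (3.2) shows that $M^t$ is the section $\lambda=1$ of the cone $t^{-O}\operatorname{sh}\mathcal H$. These cones converge to $\operatorname{sh}\mathcal H_0$ by Theorem 3.3(b). Their sections converge too, since points with $\lambda\to1$ can be divided by $\lambda$. Thus $M^t\to M_v$.

Proposition 2.2 and Theorem 2.3 now give (a) and the assertions about $M_v$.

At a local minimum, $0$ is an epi-gradient and $f''_{x,0}\ge0$. At a strong one, $f''_{x,0}(\xi)\ge2\alpha|\xi|^2$. This proves (b).

If $x$ is not a strong local minimizer, there are $t_k\downarrow0$ and unit vectors $\xi_k\to\xi$ with $f(x+t_k\xi_k)\le f(x)+t_k^2/k$. Theorem 2.3(b) then gives $q_0(\xi)\le0$, so (3.8) fails. This proves (c). ∎

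For each $\xi$, (3.7) is a semidefinite program with one matrix variable of order $N$. Its feasible set involves $F$ only through $u$ and $A$. A single weighting thus serves for all directions and all values of the second derivatives of $F$.

When $g$ is piecewise linear-quadratic and the basic qualification holds, (3.7) and (1.2) evaluate the same epi-derivative. Conditions (b) and (c) then amount to those of [22, Theorem 3.4]. The terms $2\eta\cdot\xi-\beta$ account for both the critical cone and the curvature of $g$.

## 4. Specialization to minimax problems

We begin with a classical case, in which the weights have a familiar meaning.

**EXAMPLE 4.1.** Let $f=\max_if_i$ with each $f_i$ of class $\mathscr C^2$. Take $v=0$ and assume $Y_0\ne\emptyset$. In (3.1) let $Z=\operatorname{diag}(y)$, $\sum y_i=1$ and $c=0$.

Let $I_0$ consist of the indices at which some $y\in Y_0$ is positive, $I_1$ of the other active indices, and $I_2$ of the inactive ones. Take $P=I$, and let $\delta_i$ equal $0$, $\frac12$ and $1$ on these three sets. The leading system says that $X$ is diagonal, that $y_i=X_{ii}$ on $I_0$ and $y_i=0$ elsewhere, and that

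$$\sum y_i=\lambda,\qquad\sum_{I_0}X_{ii}\nabla f_i(x)=0,\qquad\beta=2\sum_{I_2}X_{ii}\,[f(x)-f_i(x)],$$

$$\eta-\sum_{I_1}X_{ii}\nabla f_i(x)\in\operatorname{span}\{\nabla f_i(x)\mid i\in I_0\}.$$

Property (R1) holds because some multiplier is positive on all of $I_0$. A violation of (R2) would be supported on $I_1$. Adding a large multiple of that multiplier to the resulting relation among the gradients, and normalizing, would give a multiplier that is positive somewhere on $I_1$. This is impossible, so the weighting is regular.

Here $\eta$ ranges over the polar of the critical cone. Formula (3.7) therefore gives $\max_{y\in Y_0}\xi\cdot\nabla^2(yF)(x)\xi$ on that cone and $\infty$ elsewhere.

**EXAMPLE 4.2.** Return to (1.3) at $x=0$, with $v=0$ and $F(x)=(-\theta x_2^2,x_1,0,x_2)$. Nonnegative polynomials in one variable are sums of squares. Hence $g$ is represented by the Hankel matrices $Z=(m_{i+j})_{i,j=0}^3\succeq0$ with

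$$m_0=1,\qquad y_j=m_j\quad(0\le j\le3),\qquad c=-m_6.$$

Apart from the Hankel relations, the multiplier system is

$$m_0=\lambda,\qquad y_j=m_j,\qquad\eta_1=m_1,\qquad\eta_2=m_3,\qquad\beta=2m_6.$$

Take $P=I$ and $\delta=(0,\frac13,\frac23,1)$, so that $m_j$ has weight $j/3$. The Hankel relations are their own leading parts. The other leading parts are

$$m_0=\lambda=y_0,\qquad y_1=y_2=y_3=0,\qquad m_1=0,\qquad\eta_2=m_3,\qquad\beta=2m_6,$$

and $\eta_1$ is now free. Gaussian moments verify (R1). Property (R2) holds because a positive semidefinite Hankel matrix with $m_0=m_6=0$ vanishes. The same two observations show that the representation is regular.

To evaluate (3.7), use the sum of squares

$$(s^2-\rho s-\rho^2)^2\big((s+\rho)^2+4\rho^2\big)=s^6-10\rho^3s^3+12\rho^5s+5\rho^6.$$

With $m_0=1$, $m_1=0$ and $\rho^3=m_3$, it gives $m_6\ge5m_3^2$. Equality is attained by the probability measure of mean zero on the roots of $s^2-\rho s-\rho^2$. Maximizing $2m_3\xi_2-10m_3^2$, we find

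$$f''_{0,0}(\xi)=\begin{cases}(\frac1{10}-2\theta)\,\xi_2^2&\text{if }\xi_1=0,\\ \infty&\text{otherwise.}\end{cases}$$

The origin is thus a strong local minimizer exactly when $\theta<1/20$, and it is not a local minimizer when $\theta>1/20$.

The earlier tests give the following results.

*Formula (1.2).* The only multiplier is $y=(1,0,0,0)$. One has $g(u)\ge u_0$ and $g(0,0,-t^{4/3},t)=0$, so $g''_{0,y}(0,0,0,1)=0$. At $\xi=(0,1)$, the right side of (1.2) is therefore $-2\theta$.

*Parabolas.* Along $t\xi+\frac12t^2z$, the quotient $f/\frac12t^2$ tends to $\infty$ if $\xi_1\ne0$. If $\xi_1=0$, the substitution $s=t^{1/3}\sigma$ shows that it tends to $(\frac12-2\theta)\xi_2^2$.

*Semidefinite reformulation.* One minimizes $\alpha-\theta x_2^2$ subject to $s^6-x_2s^3-x_1s+\alpha$ having a positive semidefinite Gram matrix. The identity

$$s^6+\varepsilon^3/8=(s^3-\varepsilon s)^2+2\varepsilon(s^2-\varepsilon/4)^2$$

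moves the Gram matrix by order $\varepsilon$ at a cost of order $\varepsilon^3$. This reformulation has quadratic growth for no $\theta$.

Moreover, no correction of (1.2) by a term depending only on $g$, $u$, $y$ and $A\xi$ can be exact. For $A\xi=(0,0,0,1)$ that term would have to be $\frac1{10}$ in this example, but $\frac12$ for the mapping $F(x)=(0,0,0,x)$.

The theorem also reaches semi-infinite problems whose data are not polynomial. The conditions without a gap in [7, §5.4] assume quadratic decrease away from the maximizing indices. On an interval, decrease of any finite order is enough.

**COROLLARY 4.3.** *Let $f(x')=\max_{0\le s\le1}\phi(x',s)$ with $\phi$ of class $\mathscr C^\infty$. Suppose that at each maximizer of $\phi(x,\cdot)$ some derivative of positive order in $s$ is nonzero. Then*

$$f(x')=g(F(x'))+o(|x'-x|^2),$$

*where $g$ is finite and semidefinite representable, and $F$ lists finitely many Taylor coefficients of $\phi(x',\cdot)$ at those maximizers. Assertions (a)–(c) of Theorem 3.4, formed from this $g$ and $F$, hold for $f$ with no qualification needed.*

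**PROOF.** The maximizers $s_p$ are isolated and hence finite in number. There are $a>0$, an integer $m$, and compact intervals $J_p$, with $s_p+J_p$ a neighborhood of $s_p$ in $[0,1]$, such that

$$\phi(x,s_p+s)\le f(x)-2a|s|^m\quad\text{on }J_p.$$

Let $T_p(x',s)=\sum_{j\le2m}F_{pj}(x')s^j$ be the Taylor polynomial of $\phi(x',s_p+\cdot)$. Its error is $O(|s|^{2m+1})$, uniformly for $x'$ near $x$. After shrinking $J_p$ we also have $T_p(x,s)\le f(x)-a|s|^m$.

Comparison with $s=0$ shows that the maximizers over $J_p$ of both $\phi(x',s_p+\cdot)$ and $T_p(x',\cdot)$ satisfy $|s|^m=O(|x'-x|)$. The two maxima thus differ by $O(|x'-x|^{2+1/m})$. For $x'$ near $x$, the maximum defining $f(x')$ is attained in one of the sets $s_p+J_p$. We may therefore take

$$g(u)=\max_p\max_{s\in J_p}\sum_ju_{pj}s^j.$$

Its epigraph is a shadow, because the polynomials of bounded degree that are nonnegative on an interval form a shadow [3]. A term $o(|x'-x|^2)$ changes neither epi-gradients, nor first and second epi-derivatives, nor strong minimality. The assertions follow. ∎

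## 5. Refinements concerning the weights

For a given multiplier system the weights are uniquely determined, and they come from a finite list.

**THEOREM 5.1.** *Suppose $\mathcal H$ is regular. For every regular weighting there is $C>0$ such that*

$$C^{-1}|t^Dz|\le\|Pz\|_t\le C|t^Dz|\quad\text{for all }z\text{ and all small }t.\tag{5.1}$$

*The numbers $\delta_i$ are unique up to order. They belong to a finite set depending only on $N$ and have a common denominator at most $3^N$.*

**PROOF.** By (3.6), the sets $\mathcal X_t$ formed from the given weighting are uniformly bounded. By (R1) they contain pairs whose matrices converge to a positive definite matrix. Hence $n_t$ is equivalent to the Euclidean norm uniformly for small $t$, which is (5.1). The number of indices with $\delta_i\ge r$ is therefore the dimension of $\{a\mid\delta(a)\ge r\}$, and uniqueness follows.

Now collect all equations of the forms

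$$\delta_i+\delta_j=\delta_k+\delta_l,\qquad\delta_i+\delta_j=0,\ 1\text{ or }2$$

that $\delta$ satisfies. If they had another solution, they would have a rational one $\delta'\ne\delta$ arbitrarily near $\delta$. This would order the unknowns in the same way, with the same ties, and so give the same leading system. Then (5.1) would hold for both $\delta$ and $\delta'$ with the same $P$, which is impossible.

Thus $\delta$ is determined by $N$ of these equations, and there are only finitely many such systems. Their rows are integer vectors of length at most $\sqrt8$. Cramer's rule and Hadamard's inequality give the bound on the denominator. ∎

The weights also identify the curves that take the place of the parabolas of [4].

**THEOREM 5.2.** *In the setting of Theorem 3.4 with $v=0$, assume the constraint qualification and $M_0\neq\emptyset$. Let $\Omega$ consist of $1$ and of those sums $\delta_i+\delta_j$ that lie in $(0,1)$. If $q_0(\xi)<\mu$, there are vectors $z_w$ for $w\in\Omega$, with $z_1$ as near to $\xi$ as desired, and points*

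$$x(t)=x+\sum_{w\in\Omega}t^{2-w}z_w+O(t^2)$$

*such that $f(x(t))\le f(x)+\frac12\mu t^2$ for all small $t>0$.*

**PROOF.** The linear form $q_0(\xi)\lambda-y\cdot b(\xi)-2\eta\cdot\xi+\beta$ is nonnegative on the intersection of $\mathcal H_0$ with the cone $\{X\succeq0,\ \lambda\ge0\}$. By (R1) and $M_0\neq\emptyset$, the space $\mathcal H_0$ meets the interior of this cone. Conic duality therefore gives $X^*\succeq0$ and $\mu'\le q_0(\xi)$ with

$$\mu'\lambda-y\cdot b(\xi)-2\eta\cdot\xi+\beta=\operatorname{tr}(X^*X)\quad\text{on }\mathcal H_0.\tag{5.2}$$

By (R2) and separation, some $X^\circ\succ0$ is orthogonal to $\{X\mid(X,0)\in\mathcal H_0\}$. So on $\mathcal H_0$ the function $\operatorname{tr}(X^\circ X)$ equals a linear form in $\zeta$. Add $\varepsilon$ times this identity to (5.2). The result is a linear combination of the leading equations, and its matrix coefficient is positive definite.

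Form the same combination of the scaled equations of $\mathcal H_t$. For small $t$ its matrix coefficient is still positive definite. We obtain

$$y\cdot b_t+2\eta\cdot\xi_t-\rho_t\beta\le\mu_t\quad\text{on }M^t,$$

where $(b_t,\xi_t,\rho_t,\mu_t)$ has a limit within $O(\varepsilon)$ of $(b(\xi),\xi,1,\mu')$. Because $\eta$ has weight $1$, the form of the scaled equations gives $\xi_t=\sum_{w\le1}t^{1-w}z_w$, with $w$ running over weights of unknowns.

Since $\beta\ge0$ on $M^t$, we may increase $\rho_t$ to a constant $1+O(\varepsilon)$ and divide by it. This preserves the form of $\xi_t$ and reduces us to $\rho_t=1$. By (2.4) and (2.2), for small $t$ there is a point $x(t)$ within $O(\varepsilon)t^2$ of $x+t\xi_t$ such that

$$f(x(t))\le f(x)+\tfrac12t^2\big(\mu'+O(\varepsilon)\big).$$

The terms of $t\xi_t$ with $w\le0$ are $O(t^2)$. It remains only to take $\varepsilon$ small. ∎

In Example 4.2 the decisive curve is $(x_1,x_2)=(-12\rho^5,10\rho^3)$. With $t=\rho^3$ it has the exponent $5/3$, corresponding to the weight $w=1/3$.

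Finally, semidefinite representability cannot be relaxed to convexity and semialgebraicity if the multiplier set is to remain a shadow. Let $g$ be finite and sublinear, let $n=1$, and take $F(x)=\frac12x^2b$. Then $f''_{0,0}(1)=g(b)$. If (3.7) held for all $b$ with a fixed shadow $M_0$, it would itself be a semidefinite representation of $g$. Scheiderer [24] has shown that some compact convex semialgebraic sets are not shadows, and their support functions have no such representation. Among finite sublinear outer functions, the class in Theorem 3.4 is thus the largest for which a rule of this form exists.

## References

[1] Allamigeon, X., Gaubert, S. and Skomra, M. (2020). Tropical Spectrahedra. *Discrete Comput. Geom.* **63** 507–548.

[2] Benko, M. and Mehlitz, P. (2023). Why Second-Order Sufficient Conditions Are, in a Way, Easy, or Revisiting Calculus for Second Subderivatives. *J. Convex Anal.* **30** 541–589.

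[3] Ben-Tal, A. and Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. SIAM.

[4] Ben-Tal, A. and Zowe, J. (1982). Necessary and Sufficient Optimality Conditions for a Class of Nonsmooth Minimization Problems. *Math. Programming* **24** 70–91.

[5] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

[6] Bonnans, J. F., Cominetti, R. and Shapiro, A. (1999). Second Order Optimality Conditions Based on Parabolic Second Order Tangent Sets. *SIAM J. Optim.* **9** 466–492.

[7] Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

[8] Borwein, J. M. and Wolkowicz, H. (1981). Regularizing the Abstract Convex Program. *J. Math. Anal. Appl.* **83** 495–530.

[9] Briët, J., Dadush, D. and Pokutta, S. (2015). On the Existence of 0/1 Polytopes with High Semidefinite Extension Complexity. *Math. Programming* **153** 179–199.

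[10] Cominetti, R. (1991). On Pseudo-Differentiability. *Trans. Amer. Math. Soc.* **324** 843–865.

[11] Ding, C., Sarabi, E. and Wang, S. (2026). Twice Epi-Differentiability of Spectral Functions and Its Applications. arXiv:2602.05357.

[12] Ioffe, A. D. (1991). Variational Analysis of a Composite Function: A Formula for the Lower Second Order Epi-Derivative. *J. Math. Anal. Appl.* **160** 379–405.

[13] Ioffe, A. D. and Outrata, J. V. (2008). On Metric and Calmness Qualification Conditions in Subdifferential Calculus. *Set-Valued Anal.* **16** 199–227.

[14] Kawasaki, H. (1988). An Envelope-Like Effect of Infinitely Many Inequality Constraints on Second-Order Necessary Conditions for Minimization Problems. *Math. Programming* **41** 73–96.

[15] Mohammadi, A., Mordukhovich, B. S. and Sarabi, M. E. (2021). Parabolic Regularity in Geometric Variational Analysis. *Trans. Amer. Math. Soc.* **374** 1711–1763.

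[16] Mohammadi, A., Mordukhovich, B. S. and Sarabi, M. E. (2022). Variational Analysis of Composite Models with Applications to Continuous Optimization. *Math. Oper. Res.* **47** 397–426.

[17] Mohammadi, A. and Sarabi, M. E. (2020). Twice Epi-Differentiability of Extended-Real-Valued Functions with Applications in Composite Optimization. *SIAM J. Optim.* **30** 2379–2409.

[18] Netzer, T. and Plaumann, D. (2023). *Geometry of Linear Matrix Inequalities*. Birkhäuser.

[19] Ouyang, W. and Milzarek, A. (2026). From Metric to Strong Metric Regularity: A Second Subderivative Criterion for Definable Prox-Regular Subdifferentials. arXiv:2611.17164.

[20] Penot, J.-P. (1994). Optimality Conditions in Mathematical Programming and Composite Optimization. *Math. Programming* **67** 225–245.

[21] Robinson, S. M. (1976). Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems. *SIAM J. Numer. Anal.* **13** 497–513.

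[22] Rockafellar, R. T. (1989). Second-Order Optimality Conditions in Nonlinear Programming Obtained by Way of Epi-Derivatives. *Math. Oper. Res.* **14** 462–484.

[23] Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

[24] Scheiderer, C. (2018). Spectrahedral Shadows. *SIAM J. Appl. Algebra Geom.* **2** 26–44.

[25] Schulz, H. (1991). Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms. *Indiana Univ. Math. J.* **40** 1267–1275.

[26] Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. American Mathematical Society.
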